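# Undoing the Bias of a Competent Expert in Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive labels often come from an expert who tries to classify correctly but can respond to the features only in a smooth or otherwise limited way. We ask whether it helps to know that the expert does as well as these limits allow, and we show that this is enough to undo the labeling bias. If the selection function is the best predictor of the class within a known family, then the class posterior, which may be any measurable function, is identified wherever the selection function is positive. We also determine the minimax excess risk up to universal constants. It is of order $n^{-1/4}$ for an ordinary sample of size $n$, already for sigmoidal experts. About $n^2$ unlabeled examples restore, up to a logarithmic factor, the rate available when the selection function is known.

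## 1. Introduction

In learning from positive and unlabeled data (PU-learning) we observe features $X$ and an indicator $l$, which can equal one only if the hidden class $y$ equals one. The data determine
$$h(x)=s(x)\,t(x),\tag{1}$$
where $h(x)=p(l=1\mid x)$, the *target* is $t(x)=p(y=1\mid x)$, and the *selection function* is $s(x)=p(l=1\mid x,y=1)$. Some assumption is needed to separate the two factors.

Consider a judge who flags reviews as fake, where a flag is recorded only if the review really is fake. The manuscript *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous, n.d.) builds its real datasets in this way, setting $l=y\cdot y_{sub}$ for a human answer $y_{sub}$. It argues that a human response is smoother than the truth, and models $s$ and $t$ as two sigmoids with separate parameters.

In those datasets, however, $s$ is the response curve of someone who is trying to predict $y$. This suggests a question. **If the expert is the best smooth predictor of the truth, can the truth be recovered from the expert's true positives alone?** The assumption looks circular, since "best" refers to the unknown $t$, and the false positives that would reveal the expert's accuracy have been erased.

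We show that the answer is yes (Theorem 1). We then give an algorithm, bound its risk (Theorems 2 and 3), and prove a matching lower bound (Theorem 4). To our knowledge, neither this way of identifying PU models nor its rate has appeared before.

## 2. Brief Literature Review

Elkan and Noto (2008) take $s$ to be constant, which is the "selected completely at random" (SCAR) assumption. Two main lines of work obtain identifiability without it.

The first gives $t$ a functional form. A product of two sigmoids is identifiable up to exchanging the factors (Anonymous, n.d.; Shajarisales et al., 2020; Furmańczyk et al., 2023), and Tomo et al. (2026) weaken the conditions on the features. Shajarisales et al. also allow a psychometric $s$, and Liu et al. (2024) use exponential tilting.

The second constrains the two functions at each point. It assumes that $t$ takes only the values zero and one, that $s$ is proportional to $t$ (both in Gerych et al., 2022), or that $h$ and $t$ order examples in the same way (Kato et al., 2019). Our assumption gives $t$ no form, and under it $s$ need not be a function of $t$.

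Our benchmark for rates is Coudray et al. (2023), who analyze the weighted risk of Bekker et al. (2019). They assume that $s$ is *known* on the labeled examples and that $s\ge\gamma$. For VC dimension $d$ they obtain the minimax rate $\sqrt{d/(n\gamma)}$, improving to $d/(n\gamma m)$ up to a logarithm when $|2t-1|\ge m$.

We borrow several ideas. Adding two optimality inequalities is the classical revealed-preference argument (Varian, 1984). Rambachan (2024) uses optimality of decisions in problems with missing outcomes, but there the decisions themselves are observed. Our min–max estimator adapts the $\rho$-estimators of Baraud and Birgé (2018), who also noted their link to likelihood on convex models. We control it with the offset argument of Liang et al. (2015).

### 2.1. Setting

A *rule* is a measurable function $a:\mathcal X\to[0,1]$, read as the probability of answering yes. The expert uses the rule $s$, the answer $y_{sub}$ is independent of $y$ given $X$, and $l=y\cdot y_{sub}$. We write $Pg$ for the population mean of a function $g$ of $(X,l)$, and keep $\mathbb E$ for averages over the training sample. The error rate of a rule is
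$$R(a)=Pt-P[(2t-1)a].$$
We make the usual measurability assumptions for suprema and estimators. The letters $c$ and $C$ denote positive universal constants.

## 3. PU-learning Based on Competence

The expert's limits are described by a known set $\mathcal S$ of rules, which we call the *repertoire*. Examples are sigmoids of bounded slope, functions with a given Lipschitz constant, and all rules that can be applied to a noisy percept of $X$ with a given noise law.

### 3.1. A Simple Scenario

Suppose the expert sees only a known function $Z$ of the features and uses the rule $s=p(y=1\mid Z)$, which minimizes squared error. Then $p(l=1\mid Z)=s^2$. Wherever $s>0$ we get
$$t=h\big/\sqrt{p(l=1\mid Z)},$$
whatever $t$ may be. The next result shows that this does not depend on having a closed form.

### 3.2. Identifiability

**Assumption 1.** *The rule $s$ maximizes $P[t\,\phi(a)]-K(a)$ over $a\in\mathcal S$. Here $K:\mathcal S\to\mathbb R$ is known, given the law of $X$. The function $\phi$ is known and strictly increasing on an interval containing the values of all the rules, and each $\phi(a)$ is integrable.*

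Minimizing $R$ corresponds to $\phi(a)=2a$ and $K(a)=Pa$. Unequal error costs, squared error and logistic loss are also covered, each with any penalty for roughness or effort.

**Theorem 1.** *Let $(s,t)$ and $(s',t')$ satisfy Assumption 1 with the same $\mathcal S,\phi,K$ and the same law of $(X,l)$. Then, almost surely, $t=t'$ wherever $s>0$, and $s=s'$ wherever $t>0$.*

*Proof.* The two optimality conditions give
$$P[t(\phi(s)-\phi(s'))]\ \ge\ K(s)-K(s')\ \ge\ P[t'(\phi(s)-\phi(s'))].$$
Hence $(t-t')(\phi(s)-\phi(s'))$ has nonnegative mean. But $st=s't'$, so $s>s'$ implies $t\le t'$, and $s<s'$ implies $t\ge t'$. The product is therefore nonpositive, and so vanishes almost surely. At almost every point, either $s=s'$ or $t=t'$. Dividing in $st=s't'$ finishes the proof. □

In particular, the classifier $\mathbf 1\{2h>s\}$ is identified. Its excess risk over the Bayes classifier is $P[(2t-1)_+\mathbf 1\{s=0\}]$, which is at most $\Pr(t>0,s=0)$. This is the guarantee of Lemma 1 in Anonymous (n.d.), with competence in place of the assumption that $t$ is deterministic.

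### 3.3. Sigmoidal Experts

Let $\sigma(u)=1/(1+e^{-u})$ and $P\|X\|<\infty$. Suppose that $s(x)=\sigma(\theta_s^Tx)$, where $\theta_s$ minimizes the penalized logistic loss for the true classes,
$$L(\theta)=P[\log(1+e^{\theta^TX})-t\,\theta^TX]+\Omega(\theta).$$
The penalty $\Omega$ is known and convex, and may be zero. Define the observable convex objective
$$J(\theta)=P[\log(1+e^{\theta^TX})-l\,\theta^TX+l\,e^{-\theta^TX}]+\Omega(\theta).$$
This is the naive logistic loss plus an exponential term, like the one in the calibration loss of Tan (2020). Put $z=(\theta-\theta_s)^TX$. Since $t-h=he^{-\theta_s^TX}=t(1-s)$,
$$J(\theta)-J(\theta_s)=L(\theta)-L(\theta_s)+P[t(1-s)(e^{-z}-1+z)].$$
So $\theta_s$ minimizes $J$, uniquely if the features of positive examples do not almost surely lie in a proper subspace. One convex program thus recovers the bias for an arbitrary $t$.

If $t$ is itself a sigmoid with parameter $\theta_t$, then $\theta_t$ minimizes the unpenalized loss, and so $\Omega(\theta_s)\le\Omega(\theta_t)$. With a ridge penalty, the convention that the steeper factor is the target follows from competence.

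## 4. Learning from a Finite Sample

From now on the expert aims at a small error rate, and may fall short of the optimum.

**Assumption 2.** *The expert is $\eta$-competent: $s\in\mathcal S$ and $R(s)\le\inf_{\mathcal S}R+\eta$.*

We receive $N$ i.i.d. feature vectors. The first $n$ were screened by the expert and come with $l_i$. The ordinary PU sample is the case $N=n$. We wish to compete with a class $\mathcal F$ of binary classifiers, which may be unrelated to $\mathcal S$.

**Assumption 3.** *The pseudo-dimension of $\mathcal S$ and the VC dimension of $\mathcal F$ are at most $d\ge1$, and $N\ge n\ge2d$.*

The pseudo-dimension is the VC dimension of the sets $\{(x,r):a(x)>r\}$. It is at most $d$ for sigmoids with $d$ parameters.

### 4.1. Comparing Two Rules

To compare rules $a$ and $b$, we reweight the labeled examples as though the expert had used their midpoint. With the convention $0/0=0$, set
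$$T(a,b)=4P\Big[l\,\frac{b-a}{b+a}\Big]-P[b-a],\qquad D(b)=P\Big[t\,\frac{(b-s)^2}{b+s}\Big].$$
The quantity $T$ is observable and antisymmetric, and its integrand is bounded.

**Lemma 1.** *For every rule $b$,*
$$T(s,b)=R(s)-R(b)-2D(b).\tag{2}$$

*Proof.* Replace $l$ by $st$, and use $2s/(b+s)=1-(b-s)/(b+s)$ wherever $b+s>0$. □

A rule $b$ therefore loses to a competent expert by its excess error plus a quadratic distance. For convex repertoires there is a converse.

**Proposition 1.** *Let $\mathcal S$ be convex and $s\in\mathcal S$. A given law of $(X,l)$ can be generated by some target and the $0$-competent expert $s$ if and only if $s\ge h$ almost surely and $T(s,b)\le0$ for all $b\in\mathcal S$.*

This proof and the remaining ones are in the supplementary material.

Suppose, for instance, that the expert's Lipschitz constant is unknown. By Theorem 1, each value of the constant yields at most one candidate for $t$ on $\{h>0\}$. Proposition 1 says exactly which candidates are compatible with the data.

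### 4.2. The Algorithm and Its Risk

Hold out $\lfloor n/2\rfloor$ screened examples, and write $P_2$ for their empirical mean. Write $P_1$ for the mean over the other screened examples, and $P_U$ for the mean over all feature vectors that were not held out. Let
$$\hat T(a,b)=4P_1\Big[l\,\frac{b-a}{b+a}\Big]-P_U[b-a].$$

> **Algorithm 1** (with truncation level $0<\gamma\le1$)
>
> 1. Choose $\hat s\in\mathcal S$ that minimizes $\sup_{b\in\mathcal S}\hat T(\hat s,b)$ to within $1/n$.
> 2. Return $\hat f\in\mathcal F$ that maximizes $P_2\big[f\cdot\big(2l/\max(\hat s,\gamma)-1\big)\big]$.

When $\mathcal S$ is convex, Step 1 can be done by Poisson regression. Suppose $\hat s$ maximizes the concave function $2P_1[l\log a]-P_Ua$, with a finite value. Its first-order condition and the inequality $2(b-a)/(b+a)\le(b-a)/a$ give $\hat T(\hat s,b)\le0$ for all $b\in\mathcal S$. This is optimal, since $\hat T(a,a)=0$.

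All our bounds are expressed through
$$\Delta=\frac{d\log(en/d)}{n}+\sqrt{\frac dN}+\eta .$$

**Theorem 2.** *Under Assumptions 2 and 3,*
$$\mathbb E\Big[R(\hat s)-\inf_{\mathcal S}R+D(\hat s)\Big]\le C\Delta.$$

No lower bound on $s$ and no margin condition is needed. If $\eta=0$ and $N\ge n^2/d$, we match the best rule in $\mathcal S$ at the rate $d\log(en/d)/n$. From $n$ *fully labeled* examples, the worst-case rate for that task is $\sqrt{d/n}$, even when the law of $X$ is known (Devroye and Lugosi, 1995). In this sense the bias of a competent expert carries useful information.

To go beyond the expert, let $\epsilon_\gamma=\Pr(y=1,\ s(X)<\gamma)$ be the mass of positives that the expert rarely flags.

**Theorem 3.** *Under Assumptions 2 and 3,*
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le C\sqrt{\Delta/\gamma}+4\epsilon_\gamma .$$
*If also $\mathcal F$ contains the Bayes classifier and $|2t-1|\ge m>0$, then the left side is at most $C\Delta/(\gamma m)+8\epsilon_\gamma$.*

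The algorithm does not need to know $\eta$ or $m$.

## 5. Optimality of the Rates

Every term in $\Delta$ is necessary, including the logarithm. Define
$$\rho(\kappa)=\min\Big\{1,\ \sqrt{\frac\kappa\gamma},\ \frac{\kappa}{\gamma m}\Big\},$$
omitting the last entry when $m=0$.

**Theorem 4.** *Let $d\ge1$, $N\ge n\ge2d$, $\eta\ge0$, $0<\gamma\le1/4$ and $0\le m\le1/2$. There are classes $\mathcal S$ and $\mathcal F$ satisfying Assumption 3, with all rules in $\mathcal S$ at least $\gamma$, that have the following property. Every learner has expected excess risk at least $c\rho(\Delta)$ on some problem in which the expert is $\eta$-competent, the Bayes classifier is in $\mathcal F$, and $|2t-1|\ge m$.*

When $s\ge\gamma$ we have $\epsilon_\gamma=0$. Theorems 3 and 4 then show that **the minimax excess risk, over the worst classes of dimension $d$, is of order $\rho(\Delta)$**, uniformly in all six parameters.

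For $\eta=0$ and $N\ge n^2/d$, this is within a logarithmic factor of the rates that Coudray et al. (2023) obtain with $s$ known. For $N=n$ and fixed $\gamma$, the rate falls to $(d/n)^{1/4}$, or to $\sqrt{d/n}$ with a fixed positive margin. The slow rate already occurs for sigmoids.

**Proposition 2.** *Let $\mathcal X$ be the unit $\ell_1$ ball of $\mathbb R^d$, let $\mathcal S=\{\sigma(\theta^Tx):\|\theta\|_\infty\le\log3\}$, and let $N\ge d$. Every learner, even one that is told $h$, has expected excess risk over the Bayes classifier of at least $(d/N)^{1/4}/24$ on some problem with a $0$-competent expert.*

The cause is the examples that are surely negative. They never produce a label, yet their frequencies influence which rule the expert adopts. An error of size $\delta$ in those frequencies can conceal a change of size $\sqrt\delta$ in $s$, and hence in $t$, elsewhere.

## 6. Conclusions and Outlook

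The optimality of an expert can replace every assumption on the form of the target. The statistical price is a need for roughly quadratically many unlabeled examples, together with a square-root sensitivity to the expert's shortfall.

The repertoire has to be known or restricted, since any factorization of $h$ is competent for $\mathcal S=\{s\}$. Our rates are worst-case, and we make no claim that Algorithm 1 is computationally efficient for general classes. We have not tested the assumption on people. Psychophysical datasets that record both $y$ and $y_{sub}$ would allow $\eta$ to be estimated directly.

## References

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript, n.d.

Baraud, Y. and Birgé, L. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 2018.

Bekker, J., Robberechts, P., and Davis, J. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

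Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for PU learning under selected at random assumption. *JMLR*, 2023. arXiv:2201.06277.

Devroye, L. and Lugosi, G. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.

Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

Furmańczyk, K., Mielniczuk, J., Rejchel, W., and Teisseyre, P. Double logistic regression approach to biased positive-unlabeled data. *ECAI*, 2023.

Gerych, W., Hartvigsen, T., Buquicchio, L., Agu, E., and Rundensteiner, E. Recovering the propensity score from biased positive unlabeled data. *AAAI*, 2022.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Kato, M., Teshima, T., and Honda, J. Learning from positive and unlabeled data with a selection bias. *ICLR*, 2019.

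Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

Liu, S., Yeh, C.-K., Zhang, X., Tian, Q., and Li, P. Positive and unlabeled data: model, estimation, inference, and classification. arXiv:2407.09735, 2024.

Rambachan, A. Identifying prediction mistakes in observational data. *Quarterly Journal of Economics*, 2024.

Shajarisales, N., Spirtes, P., and Zhang, K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

Tan, Z. Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika*, 2020.

Tomo, Y., Eguchi, S., and Yoneoka, D. Revisiting zero-inflated logistic regression. arXiv:2604.20322, 2026.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Varian, H. The nonparametric approach to production analysis. *Econometrica*, 1984.

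## Supplementary Material

### A. Proof of Proposition 1

Necessity follows from (1) and (2). For sufficiency, set $t=h/s$ where $s>0$, and $t=0$ elsewhere. Fix $b\in\mathcal S$ and let $b_u=s+u(b-s)$ for $0<u\le1$. Since $R$ is affine and $T(s,b_u)\le0$, identity (2) gives
$$R(s)-R(b)\le\frac{2D(b_u)}u=2P\Big[t\,|b-s|\,\frac{|b_u-s|}{b_u+s}\Big].$$
The integrand is at most one, vanishes where $s=0$, and tends to zero elsewhere as $u\to0$. Hence $R(s)\le R(b)$. □

### B. Empirical Process Bounds

Let $\mathcal G$ be a class of functions into $[-1,1]$ with pseudo-dimension at most $d$. Let $P_k$ be the empirical mean of $k\ge d$ i.i.d. observations $Z_i$. We use two published facts.

- For every probability measure $Q$ and $0<r\le1$, the class $\mathcal G$ has an $r$-net in $L_1(Q)$ of size at most $e(d+1)(4e/r)^d$ (Haussler, 1995).
- $\mathbb E\sup_{\mathcal G}|(P_k-P)g|\le C\sqrt{d/k}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

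We also use that a class $\{g_a\}$ has no larger pseudo-dimension than $\{a\}$ if $g_a(x,l)$ is a monotone function of $a(x)$ for each fixed $(x,l)$. Indeed, take finitely many functions that witness a shattering. At each point, monotonicity turns the threshold for $g_a$ into a threshold for $a$ that splits these functions in the same way.

**Lemma 2.** *For $0<\lambda\le1$,*
$$\mathbb E\sup_{\mathcal G}\big\{(P_k-P)g-\lambda Pg^2\big\}\le\frac{Cd\log(ek/d)}{\lambda k}.$$

*Proof.* Put $u=g+\lambda g^2/2$, so that $|u|\le\frac32|g|$. The expression in braces equals $(P_k-P)u-\frac\lambda2(P_k+P)g^2$.

By Jensen's inequality we may replace $P$ with the mean over an independent sample $Z_i'$. Swapping $Z_i$ and $Z_i'$ changes the sign of $u(Z_i)-u(Z_i')$ and preserves $g(Z_i)^2+g(Z_i')^2$. With independent random signs $\xi_i$, the expectation is therefore at most
$$\frac2k\,\mathbb E\sup_{\mathcal G}S_g,\qquad S_g=\sum_{i=1}^k\Big[\xi_iu(Z_i)-\frac\lambda2g(Z_i)^2\Big].$$

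Condition on the sample. Each summand is $3$-Lipschitz in $g(Z_i)$, so passing to a $(d/k)$-net in $L_1(P_k)$ lowers the supremum by at most $3d$. For $\beta=4\lambda/9$,
$$\mathbb E_\xi e^{\beta S_g}\le\exp\Big[\Big(\frac{9\beta^2}8-\frac{\beta\lambda}2\Big)\sum_ig(Z_i)^2\Big]=1.$$
The expected maximum over the net is thus at most $1/\beta$ times the logarithm of its size. That logarithm is at most $Cd\log(ek/d)$. □

In our applications, both halves of the screened sample have size between $\max(d,n/3)$ and $n$, and $P_U$ averages at least $N/2$ points.

### C. Proof of Theorem 2

Let $g_b=l(b-s)/(b+s)$. Then $|g_b|\le1$, the value $g_b(x,l)$ is nondecreasing in $b(x)$, and
$$Pg_b^2=P\Big[ts\,\frac{(b-s)^2}{(b+s)^2}\Big]\le D(b).$$
Define $W=\sup_{b\in\mathcal S}\{\hat T(s,b)-T(s,b)-D(b)\}$. We have
$$W\le4\sup_b\Big\{(P_1-P)g_b-\tfrac14Pg_b^2\Big\}+2\sup_b|(P_U-P)b|.$$
By Section B, $\mathbb EW\le C\Delta$.

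By (2), every $b\in\mathcal S$ satisfies
$$\hat T(s,b)\le R(s)-R(b)-D(b)+W.\tag{3}$$
In particular $\sup_b\hat T(s,b)\le\eta+W$, so the choice of $\hat s$ gives $\hat T(\hat s,s)\le\eta+W+1/n$. On the other hand, antisymmetry and (3) at $b=\hat s$ give
$$\hat T(\hat s,s)\ge R(\hat s)-R(s)+D(\hat s)-W.$$
Combining these with Assumption 2,
$$R(\hat s)-\inf_{\mathcal S}R+D(\hat s)\le2\eta+2W+1/n.$$
Taking expectations finishes the proof. □

### D. Proof of Theorem 3

Condition on the data used in Step 1, and fix $0<\lambda\le1$. Put
$$a=\max(s,\gamma),\qquad b=\max(\hat s,\gamma),\qquad\tilde t=h/b,\qquad q=\frac{(\hat s-s)^2}{\hat s+s}.$$
Then $P[tq]=D(\hat s)$ and $(a-b)^2/(a+b)\le q$.

*Error of the weights.* Since $a+b\le2b+|a-b|$ and $a,b\ge\gamma$,
$$\frac{|a-b|}b\le\frac{2|a-b|}{a+b}+\frac q\gamma\le\sqrt{\frac{2q}\gamma}+\frac q\gamma\le\frac\lambda2+\frac{2q}{\lambda\gamma}.$$
Also $|s/b-1|\le|a-b|/b+\mathbf 1\{s<\gamma\}$, and $\tilde t-t=t(s/b-1)$.

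Fix $f^*\in\mathcal F$, and let $\pi(f)=P|f-f^*|$ and $A(f)=P[|f-f^*|\,|\tilde t-t|]$. The preceding bounds give
$$A(f)\le\frac\lambda2\pi(f)+\frac{2D(\hat s)}{\lambda\gamma}+\epsilon_\gamma.\tag{4}$$

*Sampling error.* Let $g_f=\frac\gamma2(f-f^*)(2l/b-1)$. Then $|g_f|\le1$, and $g_f(x,l)$ is monotone in $f(x)$. The conditional mean of $(2l/b-1)^2$ given $X$ is at most
$$4\tilde t/\gamma+1\le(5+4|\tilde t-t|)/\gamma.$$
Hence $Pg_f^2\le\gamma\big(\frac54\pi(f)+A(f)\big)$.

Let $V=\sup_f\{(P_2-P)g_f-\lambda Pg_f^2\}$. The held-out examples are independent of $\hat s$, so Lemma 2 gives $\mathbb EV\le C\Delta/\lambda$. Step 2 ensures that $P_2g_{\hat f}\ge0$, and so $-Pg_{\hat f}\le\lambda Pg_{\hat f}^2+V$. It follows that
$$P[(2\tilde t-1)(f^*-\hat f)]\le\tfrac52\lambda\pi(\hat f)+2A(\hat f)+2V/\gamma.$$

*Conclusion.* Replacing $\tilde t$ by $t$ on the left changes it by at most $2A(\hat f)$ and turns it into $R(\hat f)-R(f^*)$. By (4) and Theorem 2,
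$$\mathbb ER(\hat f)-R(f^*)\le5\lambda\,\mathbb E\pi(\hat f)+\frac{C\Delta}{\lambda\gamma}+4\epsilon_\gamma.$$
For the first claim, use $\pi\le1$ and take $\lambda=\sqrt{\Delta/\gamma}$. The claim is trivial if this exceeds one. For the second, let $f^*$ be the Bayes classifier. Then $m\pi(\hat f)\le R(\hat f)-R(f^*)$, and we take $\lambda=m/10$. □

### E. Proof of Theorem 4

We give two constructions with a common form.

**The common form.** The feature space has $d$ blocks, each of probability $1/d$. Masses and error rates within a block are stated conditionally on that block. The classes $\mathcal S$ and $\mathcal F$ are products of classes on the blocks.

Given a number $\kappa>0$, set
$$\epsilon=\min\Big\{\tfrac12,\ \max\big\{m,\sqrt{\kappa/(2\gamma)}\big\}\Big\},\qquad\mu=\min\Big\{\tfrac12,\ \frac\kappa{4\gamma\epsilon^2}\Big\}.$$
Checking the three possible values of $\epsilon$ shows that
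$$\epsilon\ge m,\qquad4\mu\gamma\epsilon^2\le\kappa,\qquad\mu\epsilon\ge\rho(\kappa)/4.$$

Each block has a hidden sign $v=\pm1$ and a point $o$ of mass $\mu$, at which
$$t(o)=\frac{1+v\epsilon}2,\qquad s(o)=2\gamma(1-v\epsilon)\in[\gamma,3\gamma].$$
Thus $h(o)=\gamma(1-\epsilon^2)$ does not depend on $v$. Switching to the other value of $s(o)$ would lower the expert's error at $o$ by $4\mu\gamma\epsilon^2\le\kappa$.

A second point has mass $1/2-\mu$. There $t=0$ and all rules equal $1/2$. The remaining mass $1/2$ will be arranged so that the switch is unprofitable.

Draw the blocks' parameters independently, with uniform signs. Suppose that, whatever the other blocks are, the laws of the data under the two signs of block $j$ are within total variation $1/2$. Then any output $\hat f$ satisfies
$$\mathbb E\big|\hat f(o_j)-\mathbf 1\{v_j=1\}\big|\ge1/4.$$
The excess risk is at least $\frac{\mu\epsilon}d\sum_j|\hat f(o_j)-\mathbf 1\{v_j=1\}|$. Its average is therefore at least
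$$\mu\epsilon/4\ge\rho(\kappa)/16.\tag{5}$$

**Construction I.** Let $\delta=\frac18\sqrt{d/N}$ and $\kappa=\kappa_1=\delta+\eta$. Add two points $u_+$ and $u_-$, with $t(u_\pm)=0$ and masses $\frac14\mp v\delta$.

The block has two rules $a_w$, for $w=\pm1$, given by
$$a_w(o)=2\gamma(1-w\epsilon),\qquad a_w(u_\pm)=\tfrac12\pm\tfrac w4.$$
The expert uses $a_v$. The error of $a_w$ on the two new points is $\frac14-vw\delta/2$. A switch thus costs $\delta$ there and gains at most $\delta+\eta$ at $o$, so the expert is $\eta$-competent.

The classifiers on the block are the indicators of $\emptyset$ and $\{o\}$. Both product classes have $2^d$ members, and hence dimension at most $d$. The Bayes classifier is in $\mathcal F$, and the margin condition holds.

The function $h$ is the same in all these problems. If one sign is changed, the Kullback–Leibler divergence between the laws of the data is
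$$\frac{2N\delta}d\log\frac{1+4\delta}{1-4\delta}\le\frac{32N\delta^2}d=\frac12.$$
By Pinsker's inequality the total variation is at most $1/2$, so (5) holds with $\kappa_1$.

**Construction II.** Let $\nu=n/d$, $M=\lceil4\nu/\log(e\nu)\rceil$ and $\kappa=\kappa_2=1/(8M)$. Since $\log(e\nu)\le\min(\nu,2\sqrt\nu)$, we have $\sqrt{e\nu}\le M\le5\nu/\log(e\nu)$. Consequently
$$M\log M\ge2\nu,\qquad\kappa_2\ge\frac{d\log(en/d)}{40n}.$$

Add points $u_1,\dots,u_M$, each of mass $1/(2M)$. The block has rules $a_0,\dots,a_M$.

- At $o$, the rule $a_0$ equals $2\gamma(1-\epsilon)$ and all the others equal $2\gamma(1+\epsilon)$.
- At $u_k$, the rule $a_k$ equals $1$ and all the others equal $1/2$.

At each point, all rules but at most one agree. So no two points of a block can be shattered, and $\mathcal S$ has pseudo-dimension at most $d$. The classifiers on the block are the indicators of single points, so $\mathcal F$ has VC dimension at most $d$.

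If $v=1$, let $t(u_i)=1/4$ for all $i$, and let the expert use $a_0$. If $v=-1$, draw $k$ uniformly from $\{1,\dots,M\}$, raise $t(u_k)$ to $3/4$, and let the expert use $a_k$. In both cases the Bayes classifier is in $\mathcal F$ and the margin condition holds.

Any change of rule increases the error on the new points by at least $\frac1{2M}\cdot\frac12\cdot\frac12=\kappa_2$. It gains at most $\kappa_2$ at $o$. So the expert is $0$-competent.

The law of $X$ is now fixed, so only the $n$ screened examples are informative. Relative to $v=1$, alternative $k$ changes $h$ only at $u_k$, from $1/8$ to $3/4$. Let $L_k$ be its likelihood ratio. Under $v=1$ we have $\mathbb EL_kL_{k'}=1$ for $k\ne k'$, and
$$\mathbb EL_k^2=\Big(1+\frac1{2Md}\cdot\frac{25}7\Big)^n\le e^{2\nu/M}\le M.$$
The $\chi^2$ divergence of the uniform mixture over $k$ is therefore at most $1$, and the total variation is at most $1/2$. So (5) holds with $\kappa_2$.

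**Conclusion.** We have $\Delta\le8\kappa_1+40\kappa_2$. The construction with the larger $\kappa$ thus gives an average excess risk of at least $\rho(\Delta/48)/16\ge\rho(\Delta)/768$. Some problem in the family attains at least this average. □

### F. Proof of Proposition 2

Use Construction I with $\gamma=1/4$, $\mu=1/2$ and $\epsilon=\sqrt\delta<1/2$. Place the points of block $j$ at $u_\pm=\pm e_j$ and $o=-\zeta e_j$, where $e_j$ is the $j$th coordinate vector and $\tanh(\frac12\zeta\log3)=\epsilon$. Set $t=0$ at all other points.

Since $\tanh(\frac12\log3)=\frac12$, concavity gives $\zeta\le2\epsilon<1$. The sigmoid with $\theta_j=v_j\log3$ takes exactly the values of $a_{v_j}$ on block $j$. It remains to check that it is optimal among all sigmoids in $\mathcal S$.

The error of $\sigma(\theta^Tx)$ on block $j$ is a constant minus $v_jF(\theta_j)$, where
$$F(r)=\delta\tanh(r/2)-\frac\epsilon4\tanh(\zeta r/2).$$
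For $|r|\le\log3$,
$$2F'(r)\ge\frac34\delta-\frac{\epsilon\zeta}4\ge\frac\delta4>0.$$
So $\theta_j=v_j\log3$ is optimal, and the expert is $0$-competent.

The function $h$ is common to all these problems, and the total variation bound of Construction I is unchanged. The average excess risk is therefore at least $\mu\epsilon/4=\sqrt\delta/8\ge(d/N)^{1/4}/24$. □
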